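\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Storage capacity of localized retrieval states with excitatory synapses and global inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field theory with signed Hebbian weights predicts that localized retrieval leaves the storage capacity proportional to the number $C$ of connections per unit. We prove that this scaling does not extend to excitatory synapses under global inhibition. We take $d\le3$ dimensions and a Gaussian connectivity spanning a fixed fraction of the network. The efficacies may follow any learning rule that ignores the geometry and keeps them non-negative, bounded and not small on average. For any monotone input-output function, at most of order $C^{4/(d+4)}$ random patterns can then be accurately retrieved as a bump at a given place. This is $C^{4/5}$ on a ring and $C^{2/3}$ on a sheet. For coding levels below $2/(d+2)$, a clipped Hebbian rule attains the bound up to a constant factor, with bumps that may drift but keep the pattern forever. If the saturation rate is a fixed multiple of the mean activity, the capacity for localized retrieval stays bounded as $C\to\infty$.
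\end{abstract}

\maketitle

A patch of neocortex that serves as an autoassociative memory has to work with recurrent connections that are mostly local and, between pyramidal cells, excitatory. Taken one at a time, these two constraints appear to be cheap. Without geometry, fixing the signs of the weights \cite{Ami89} or clipping a Hebbian rule \cite{Som86} changes the storage capacity by a constant factor, and retrieval is compatible with separate excitatory and inhibitory populations \cite{Rou07}. With geometry and signed weights, Roudi and Treves \cite{Rou04,Rou05} found that retrieval states turn into localized bumps, and that this costs a factor of only 2 or 3.

Less is known when both constraints are present. Anishchenko, Bienenstock and Treves \cite{Ana05} simulated spiking units with non-negative Hebbian efficacies and global inhibition, and saw bumps and retrieval largely exclude each other. The explanations proposed in \cite{Ana05,Rou05} concern the gain and saturation of single units. In networks that store no patterns, inhibition broader than excitation is known to destabilize the balanced state \cite{Ros14}. A trade-off between capacity and spatial resolution has been computed for a different problem, the storage of many maps \cite{Bat20}. We are not aware of a capacity bound for localized retrieval with excitatory synapses. Here we prove one that holds for a broad class of learning rules and for all monotone units, and we construct a network that attains it.

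The mechanism is simple. Across a bump of relative width $w$, the mean excitation drops by a fraction of order $w^2$. With $p$ stored patterns the memory signal is a fraction of order $p^{-1/2}$, and it must lift the selected units on the flank above the unselected ones at the center. This requires $p\lesssim w^{-4}$. The same drop is what confines the bump, so it must exceed the fluctuations due to random wiring, which are of order $(Cw^d)^{-1/2}$. This requires $w\gtrsim C^{-1/(d+4)}$. Theorems \ref{wide} and \ref{narrow} prove these two conditions necessary, and Theorem \ref{hebb} proves them sufficient.

Consider $N\to\infty$ units at independent uniform positions $r_i$ on the unit torus of dimension $d\in\{1,2,3\}$. Unit $j$ projects to unit $i$ ($c_{ij}=1$) with probability $\wp(r_i-r_j)$, independently for all ordered pairs, where
\begin{equation}
\wp(r)=q\,\frac{\sum_{l\in\mathbb Z^d}e^{-|r+l|^2/2\sigma^2}}{\sum_{l\in\mathbb Z^d}e^{-|l|^2/2\sigma^2}} .
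\end{equation}
We fix $\sigma>0$ and $0<q<1$, so $C=N\int\wp$ is a fixed fraction of $N$, as in the figures of \cite{Rou05}. The function $\wp$ is positive and analytic, and all its Fourier coefficients are positive. Hence $\wp(r-r')=\langle\Phi(r),\Phi(r')\rangle$ for vectors $\Phi(r)$ of squared norm $q$ in a Hilbert space. Also $q-\wp(r)=qb|r|^2+O(|r|^4)$ with $b>0$, and $(q-\wp(r))/|r|^2$ is bounded away from zero on the torus.

The patterns have independent entries $\eta_i^\mu\in\{0,1\}$ of fixed mean $a\in(0,1)$, and their number $p$ is at most polynomial in $N$. The units with $\eta_i^\mu=1$ are the \emph{units of pattern} $\mu$. We write $\xi_i^\mu=(\eta_i^\mu-a)/\sqrt{a(1-a)}$. The weights are $J_{ij}=c_{ij}W_{ij}$. A learning rule is \emph{admissible} if the patterns and the efficacies $W$ are jointly independent of the positions and connections, and if, with probability tending to one (whp),
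\begin{equation}
0\le W_{ij}\le2,\qquad W_{ii}=0,\qquad \frac1N\sum_iW_{ij}\ge W_0\quad\text{for all }j,
\label{adm}
\end{equation}
for a fixed $W_0>0$. Otherwise $W$ is an arbitrary function of all the patterns. It need not be local or symmetric.

A state is a vector $v\ge0$ of firing rates. We call $v'$ a \emph{successor} of $v$ if
\begin{equation}
v_i'=F(h_i-\theta),\qquad h=Jv,
\end{equation}
for some nondecreasing $F\ge0$ and some number $\theta$. Both may depend on $N$ and on $v$, so any global control of threshold or gain is included.

To define retrieval, fix a center $z$ and a width $w\le1$, and put
\begin{equation}
n=Nw^d,\qquad \rho_i=1+\frac{|r_i-z|}{w},\qquad \|x\|^2=\frac1n\sum_i\rho_i^4x_i^2 .
\end{equation}
Throughout we consider only widths with $n\ge\log^2N$. We use a weak and a strong notion.

A state $v$ is an \emph{$(m,\eps)$-bump} of pattern $\mu$ at $(z,w)$ if
\begin{equation}
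\frac1n\sum_i\xi_i^\mu v_i\ge m\|v\|>0
\end{equation}
and some ball of radius $m$ carries at most a fraction $\eps$ of the total activity. The second condition excludes spatially uniform states. No shape is prescribed.

A \emph{profile} is a fixed Lipschitz function $\psi:\mathbb R^d\to[0,1]$ which is at least $1/2$ on the ball $B(0,1/2)$ and vanishes outside $B(0,1)$. For $w\le1/4$, a state is \emph{$\eps$-faithful} to $\mu$ at $(z,w)$ if a positive multiple of it is within $\eps$, in the norm $\|\cdot\|$, of the vector with entries $\eta_i^\mu\psi((r_i-z)/w)$.

A state of either kind is \emph{persistent} if it has a successor of the same kind, with the same $\mu$, $z$ and $w$. Steady states are persistent whether or not they are stable. The definition also allows the slow drift that quenched noise produces \cite{Rou08}.

We write $|\cdot|$ for Euclidean and operator norms, and $y_\pm=\max(\pm y,0)$. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line and depend on $d,a,q,\sigma,W_0$. We use three standard facts \cite[Theorems 4.4.5, 4.6.1 and 5.2.16]{Ver18}.
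\begin{itemize}
\item[(F1)] An $l\times l'$ matrix with independent, centered, bounded entries has norm at most $K(\sqrt l+\sqrt{l'}+t)$, except with probability $2e^{-t^2}$.
\item[(F2)] If the entries also have unit variance, the bound improves to $\sqrt l+K(\sqrt{l'}+t)$.
\item[(F3)] (Talagrand.) A convex $L$-Lipschitz function on a cube of bounded side, evaluated at a point with independent coordinates, is sub-Gaussian about its mean with constant $KL$.
\end{itemize}
The first lemma is the usual tool behind margin bounds in learning theory \cite{Bar02}.

\begin{lemma}\label{ulln}
Let $\omega_1,\dots,\omega_k$ be independent. Let $f_i(\omega_i,y)\in[-1,1]$ be 1-Lipschitz in $y$, and let $y_i=y_i(\omega_i,Y)$ depend on a parameter $Y$. Put $\mathcal R=\E\sup_Y|\sum_i\varsigma_iy_i|$, where the $\varsigma_i$ are independent random signs. Except with probability $e^{-\delta^2k/2}$,
\[
\sup_Y\Big|\sum_i\big(f_i(\omega_i,y_i)-\E f_i(\omega_i,y_i)\big)\Big|\le4\mathcal R+2\sqrt k+\delta k .
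\]
If $y_i=\langle Z_i(\omega_i),Y\rangle$ with $|Z_i|\le R_1$ and $|Y|\le R_2$, then $\mathcal R\le R_1R_2\sqrt k$.
\end{lemma}

\begin{proof}
Symmetrize, and apply the contraction inequality \cite[Theorem 4.12]{Led91} to $f_i(\omega_i,\cdot)-f_i(\omega_i,0)$. This bounds the mean of the supremum by $4\mathcal R+2\sqrt k$. McDiarmid's inequality gives the deviation. The last statement follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{basic}
Fix $m>0$. Whp the following hold for all $\mu,z,w$ and all $M\ge1$.

(i) $B(z,w/2)$ contains at least $\kappa n$ units of pattern $\mu$, and $B(z,Mw)$ contains at most $KM^dn$ units. Moreover, for all $x$,
\begin{equation}
\sum_i\rho_i^{-4}\le Kn,\qquad \sum_{\rho_i\ge M}|x_i|\le KM^{-1/2}n\|x\| .
\label{tail}
\end{equation}

(ii) For some $\kappa_0=\kappa_0(m)>0$, if $v\ne0$ and a ball of radius $m$ contains at most $\kappa_0N$ units with $h_i\ge t$, then $t\ge\kappa_0\sum_jv_j$.
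\end{lemma}

\begin{proof}
The counts follow from Chernoff's bound on a grid of polynomial size. Summing over dyadic shells gives $\sum_{\rho_i\ge M}\rho_i^{-4}\le Kn/M$, since $d\le3$. Cauchy--Schwarz then gives (\ref{tail}).

Every ball $Z$ of radius $m$ contains a member of a fixed finite family of balls. Condition on $W$ and $r_j$, and apply Hoeffding's inequality to this family. By (\ref{adm}) and $\min\wp>0$, whp $\sum_{i\in Z}J_{ij}\ge3\kappa_0N$ for all $j$ and $Z$. Since $h_i\le2\sum_jv_j$,
\[
3\kappa_0N\sum_jv_j\le\sum_{i\in Z}h_i\le Nt_++2\kappa_0N\sum_jv_j .\qedhere
\]
\end{proof}

We begin with the bounds that hold for a generic input-output function. They use only one property of $F$: a nonempty set $\{i:v_i'>\tau\}$ equals $\{i:h_i\ge t\}$ for some $t\le2\sum_jv_j$. Put $\chi(y)=\min(1,y_+)$ and
\begin{equation}
w_*=N^{-1/(d+4)} .
\end{equation}
Note that $nw^4=(w/w_*)^{d+4}$.

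\begin{theorem}\label{wide}
For every $m\in(0,1/4]$ there are $\eps>0$ and $A$ with the following property. For every admissible rule and every fixed $z$, whp, for all $w\ge Aw_*$, at most $Aw^{-4}$ patterns have a persistent $(m,\eps)$-bump with center $z$ and width at least $w$.
\end{theorem}

\begin{proof}
Rounding the width up to a power of two replaces $m$ by $2^{-d}m$, and the bounds for dyadic widths form a geometric series. It therefore suffices to treat one width $w$, with failure probability $e^{-\kappa n}$ on the event of Lemma \ref{basic}. Constants may depend on $m$. Let $v,v'$ be a persistent pair for pattern $\mu$, rescaled so that $\|v\|=\|v'\|=1$. Both have total activity between $\kappa n$ and $Kn$.

\emph{We first extract a threshold.} By (\ref{tail}) we can fix $M\ge2$ such that $I=\{i:\rho_i<M\}$ satisfies $\sum_{I}\xi_i^\mu v_i'\ge mn/2$. The set $I$ consists of the units in a ball $B$, and $\kappa n\le|I|\le Kn$. Write $v_i'=\int_0^\infty\mathbf 1\{v_i'>\tau\}\,d\tau$. The levels $\tau<\tau_0$ contribute at most $K\tau_0n$ to the sum, and the levels $\tau>\tau_1$ at most $Kn/\tau_1$. For suitable constants $\tau_0,\tau_1,m_1>0$, some level $\tau\in[\tau_0,\tau_1]$ therefore gives a number $t\le Kn$ with
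\begin{equation}
\sum_{i\in I}\xi_i^\mu\,\mathbf 1\{h_i\ge t\}\ge m_1n .
\label{level}
\end{equation}
The nearly silent ball of $v'$ contains at most $K\eps n/\tau_0$ units with $v_i'>\tau$. For small $\eps$, Lemma \ref{basic}(ii) gives $t\ge t_0n$, with $t_0>0$ independent of $\eps$.

\emph{Next, the mean input cannot be flat.} The mean input that unit $i$ would receive at position $r$ is
\begin{equation}
U_i(r)=\sum_j\wp(r-r_j)W_{ij}v_j=n\,(\wp*\nu)(r),
\label{U}
\end{equation}
where the measure $\nu$ has mass $W_{ij}v_j/n$ at $r_j$. We claim that for each $\delta>0$ there is $\gamma>0$ such that, with
\[
H=\gamma w^2n,
\]
the set $\{|U_i-t|\le3H\}$ occupies at most a fraction $\delta$ of $B$. If $\nu$ has mass below $t_0/2$, this set is empty for small $\gamma$. So let the mass lie in $[t_0/2,K]$.

Suppose that $w\le w_0$, a small constant. We have $\partial_1^2\wp\le-qb$ near the origin, and by (\ref{tail}) the mass of $\nu$ outside a fixed small ball around $z$ is at most $K\sqrt w$. Hence $\partial_1^2U_i\le-\kappa n$ on $B$. Each line parallel to the first axis then meets the set, within $B$, in length at most $K\sqrt{H/n}=K\sqrt\gamma\,w$. This proves the claim in this case.

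Suppose that $w\ge w_0$. Consider the measures with mass in $[t_0/2,K]$ that give mass at most $K\eps$ to some open ball of radius $m$. They form a weakly compact set, which for small $\eps$ contains no uniform measure. No Fourier coefficient of $\wp$ vanishes, so each $\wp*\nu$ is analytic and nonconstant, and its level sets have volume zero. Weak convergence of $\nu$ implies uniform convergence of $\wp*\nu$. By compactness, the volume of $\{|\wp*\nu-t/n|\le3\gamma\}$ tends to zero with $\gamma$, uniformly in $\nu$ and $t$. The claim follows.

\emph{It follows that few units are near threshold.} Condition on $W$, on $I$ and on the positions outside $I$. The positions in $I$ are then independent and uniform on $B$. Let $\bar\rho_j=1$ on $I$ and $\bar\rho_j=\rho_j$ elsewhere. Apply Lemma \ref{ulln} with $\omega_i=r_i$, $f_i=\chi(3-|y_i|)$ and
\[
y_i=\frac1H\Big(\sum_jW_{ij}\langle\Phi(r_i),Y_j\rangle-t\Big),\qquad \sum_j\bar\rho_j^4|Y_j|^2\le n,\quad 0\le t\le Kn .
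\]
The bracket is the inner product of $\big((W_{ij}\bar\rho_j^{-2}\Phi(r_i))_j,\sqrt n\big)$ and $\big((\bar\rho_j^2Y_j)_j,-t/\sqrt n\big)$, both of norm at most $K\sqrt n$. Thus $\mathcal R\le Kn^{3/2}/H\le\delta n$ if $A$ is large. The bound is uniform in the parameters, so we may take $Y_j=v_j\Phi(r_j)$. By the claim, at most $K\delta n$ units of $I$ have $|U_i(r_i)-t|\le2H$.

The difference $h_i-U_i(r_i)$ is produced by the matrix $(c_{ij}-\wp(r_i-r_j))W_{ij}$. By (F1), its block with rows $I$ and columns $2^l\le\rho_j<2^{l+1}$ has norm at most $K2^{ld/2}\sqrt n$. On these columns $v$ has Euclidean norm at most $4^{-l}\sqrt n$. Hence $\sum_I(h_i-U_i(r_i))^2\le Kn^2$, and at most $Kn^2/H^2\le\delta n$ of the differences exceed $H$ in modulus. Altogether at most $K\delta n$ units of $I$ have $|h_i-t|\le H$. Fixing $\delta$ small, we obtain from (\ref{level})
\begin{equation}
\sum_{i\in I}\xi_i^\mu\,\chi\big((h_i-t)/H\big)\ge m_1n/2 .
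\label{margin}
\end{equation}
The events used so far do not depend on $\mu$, $v$ or $t$.

\emph{Finally we count patterns.} Now condition on the positions only. Fix a set of $k=\lceil A_1w^{-4}\rceil$ patterns, where $A$ is taken large compared with $A_1$, so that $k\le n$. Apply Lemma \ref{ulln} to the $k|I|$ independent variables $\xi_i^\mu$, with $f_{i\mu}$ a constant multiple of $\xi_i^\mu\chi(y_{i\mu})$ and
\[
y_{i\mu}=\big((Jv^\mu)_i-t^\mu\big)/H .
\]
The parameters are \emph{all} matrices $J$ with entries in $[0,2]$, all $v^\mu$ with $\|v^\mu\|\le1$, and all $t^\mu\in[0,Kn]$. Each $f_{i\mu}$ has mean zero. As above, $Hy_{i\mu}=\langle Z_i,Y^\mu\rangle$ with $|Z_i|,|Y^\mu|\le K\sqrt n$. By (F1) the $|I|\times k$ matrix $\varsigma$ of random signs has mean norm at most $K\sqrt n$, so
\[
\mathcal R\le\frac{\E|\varsigma|}{H}\,\sup\Big(\sum_i|Z_i|^2\sum_\mu|Y^\mu|^2\Big)^{1/2}\le\frac{Kn^2\sqrt k}{H}\le\frac{Knk}{\gamma\sqrt{A_1}} .
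\]
For large $A_1$, the probability that (\ref{margin}) can be satisfied for all $k$ patterns is therefore at most $e^{-\kappa nk}$. There are at most $p^k$ sets of patterns, and $\log p=o(n)$.
\end{proof}

Theorem \ref{wide} rewards narrow bumps. The next result shows where narrowing has to stop.

\begin{theorem}\label{narrow}
For every $A$ there is $\eps>0$ such that, for every admissible rule and every profile, whp no pattern has a persistent $\eps$-faithful state at any $(z,w)$ with $w\le Aw_*$ and $Nw^d\ge\log^2N$.
\end{theorem}

\begin{proof}
Put $\delta=2\eps$. Since $\psi$ is Lipschitz, it suffices to exclude $\delta$-faithful states for $(z,w)$ on a grid of mesh $N^{-3}$. We fix $\mu,z,w$ and obtain, on the event of Lemma \ref{basic}, a failure probability exponentially small in $n$. A union bound then applies. Below, $K$ and $\kappa$ may depend on $A$ but not on $\delta$.

Among the first $\lfloor\delta N\rfloor$ units of pattern $\mu$, let $I$ be those lying in $B(z,3w)$. We may assume that $\kappa\delta n\le|I|\le K\delta n$. Condition on the patterns, on $W$, on $I$ and on the positions outside $I$. The variables $\omega_i=(r_i,(c_{ij})_{j\notin I})$, $i\in I$, are then independent, with $r_i$ uniform on $B(z,3w)$.

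Let $v,v'$ be a persistent pair, rescaled to lie within $\delta$ of $u_j=\eta_j^\mu\psi((r_j-z)/w)$. Write $v=u+x$ and $\{v'>1/4\}=\{h\ge t\}$. At most $16\delta^2n$ units outside $B(z,w)$ have $h_i\ge t$, and at most $16\delta^2n$ units of $I$ inside $B(z,w/2)$ have $h_i<t$. By Lemma \ref{basic}, $\kappa n\le t\le Kn$. Let $\bar t$ be the integer nearest to $t$. With $Y_j=v_j\Phi(r_j)$, put
\[
\tilde h_i=\sum_{j\notin I}c_{ij}W_{ij}u_j+\sum_{j\notin I}c_{ij}W_{ij}x_j+\sum_{j\in I}W_{ij}\langle\Phi(r_i),Y_j\rangle .
\]
We have $\sum_Iv_j^2\le K\delta n$, so (F1) gives $\sum_I(h_i-\tilde h_i)^2\le K\delta n|I|$. Thus $|h_i-\tilde h_i|\le\sqrt n/2$ for all but $K\delta|I|$ units of $I$. Define
\[
f_i^{\rm in}=\mathbf 1\{r_i\in B(z,w/2)\}\,\chi\Big(\frac{\tilde h_i-\bar t}{\sqrt n}+2\Big),\qquad
f_i^{\rm out}=\mathbf 1\{r_i\notin B(z,w)\}\,\chi\Big(\frac{\tilde h_i-\bar t}{\sqrt n}-1\Big).
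\]
The fraction of $I$ in $B(z,w/2)$ is concentrated at $6^{-d}$. So for small $\delta$ the average of $f_i^{\rm in}$ over $I$ is at least $6^{-d}/2$, while that of $f_i^{\rm out}$ is at most $K\delta$.

For each of the $O(n)$ values of $\bar t$, apply Lemma \ref{ulln} with parameters $\|x\|\le\delta$ and $\sum_I|Y_j|^2\le K\delta n$. Take for $y_i$ the last two sums in $\tilde h_i$, divided by $\sqrt n$. Each of them contributes at most $K\delta\sqrt{n|I|}\le K\sqrt\delta\,|I|$ to $\mathcal R$. Therefore, with the parameters frozen at their actual values,
\begin{equation}
\frac1{|I|}\sum_I\E f_i^{\rm in}\ge\frac{6^{-d}}4,\qquad \frac1{|I|}\sum_I\E f_i^{\rm out}\le K\sqrt\delta .
\label{inout}
\end{equation}
At least a fraction $6^{-d}/8$ of the units of $I$ have $\E f_i^{\rm in}\ge6^{-d}/8$. We show that each of them has $\E f_i^{\rm out}\ge\kappa$, which contradicts (\ref{inout}) for small $\delta$.

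Given $r_i=r$, the variable $\tilde h_i$ has the mean $U_i(r)$ of (\ref{U}) and variance at most $Kn$. By Chebyshev's inequality, some $r\in B(z,w/2)$ has $U_i(r)\ge\bar t-K\sqrt n$. The second derivatives of $U_i$ are bounded by $Kn$, and $nw^2\le K\sqrt n$. Hence $U_i(r')\ge\bar t-K\sqrt n$ at all $r'\in B(z,3w)$ with $\nabla U_i(r)\cdot(r'-r)\ge0$. These points fill a fixed fraction of $B(z,3w)\setminus B(z,w)$.

We always have $\tilde h_i\le\sum_jW_{ij}v_j$, so $\E f_i^{\rm in}>0$ forces this sum to be at least $\kappa n$. The contributions of $x$ and of $I$ to it are at most $K\delta n$. Since $u$ has at most $Kn$ nonzero entries, Cauchy--Schwarz gives $\sum_{j\notin I}W_{ij}^2u_j^2\ge\kappa n$. As $\wp(1-\wp)\ge\kappa$, the first sum in $\tilde h_i$ has variance at least $\kappa n$ given $r_i=r'$. By the Berry--Esseen theorem it exceeds its mean by any fixed multiple of $\sqrt n$ with probability bounded below. The second sum deviates from its mean by more than $\sqrt n$ with probability at most $\delta^2$. Thus $\tilde h_i\ge\bar t+2\sqrt n$ with probability at least $\kappa$ at each of the points $r'$.
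\end{proof}

We now turn to a specific network. Assume $a<2/(d+2)$, which includes the value $a=0.2$ used in \cite{Rou05,Ana05}. Fix $\Delta$ with $1<\Delta<2/[(d+2)a]$. Take the profile $\psi(y)=(1-|y|^2)_+$ and set
\begin{equation}
X=an\int\psi,\qquad s=a\Delta bw^2,\qquad g=\frac1{qbw^2X}.
\end{equation}
Let $\xi_i$ be the $i$th row of the $N\times p$ matrix $\Xi=(\xi_i^\mu)$. The efficacies for $i\ne j$ and the parallel dynamics are
\begin{equation}
W_{ij}=\min\big\{2,(1+s\,\xi_i\cdot\xi_j)_+\big\},\qquad v_i'=\min\big\{2,\,g(h_i-\theta)_+\big\},
\label{net}
\end{equation}
where the global threshold $\theta$ enforces $\sum_iv_i'=X$. Apart from the upper cutoff, this is the learning rule of \cite{Ana05}.

For a pattern $\mu$ and a center $z$, define a reference field, a reference state and a measure of deviation by
\begin{equation}
\phi_i^z=\ell-\frac{q-\wp(r_i-z)}{qbw^2}-\Delta(1-\eta_i^\mu),\qquad u^z=(\phi^z)_+,\qquad
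D_z(v)^2=\frac1n\sum_i\Big((v_i-u_i^z)^2+(\phi_i^z)_-v_i\Big),
\end{equation}
where the number $\ell$ is fixed by $\sum_iu_i^z=X$. In the spirit of Newman's treatment of the Hopfield model \cite{New88}, we establish retrieval by finding a neighborhood that the dynamics cannot leave.

\begin{theorem}\label{hebb}
Let $a<2/(d+2)$. There are $\lambda<1$ and $D_0>0$ such that for all $\eps>0$ and $K_0$ there is $A$ with the following property. If
\[
Aw_*\le w\le1/A,\qquad p\le w^{-4}/A,
\]
then the rule (\ref{net}) is admissible with $W_0=1/2$, and whp (a) and (b) hold for all $\mu$ and $z$.

(a) If $\sum_iv_i=X$ and $D_z(v)\le D_0$, then $D_{z'}(v')\le\lambda D_z(v)+\eps$ for some $z'$. From some time on, the trajectory of $v$ is always $\eps$-faithful to $\mu$, with width $w$ and a center that may move.

(b) Both $u^z$ and its update are $\eps$-faithful to $\mu$ at $(z,w)$.

(c) Let a cue $v$ have $\sum_iv_i=X$ and $0\le v_i\le K_0$, be supported on the units of one pattern $\mu$ in $B(z,w)$, and be chosen from the positions and that pattern alone, possibly at random. Then whp all later states are $\eps$-faithful to $\mu$ with width $w$.
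\end{theorem}

In (c) the cue may contain any fixed fraction of the units of the pattern in the ball. The pattern is then completed in one step.

We fix a small $\delta>0$ and then take $A$ large, so that $w\le\delta$, while $s^2p$, $1/(s^2n)$ and $p/n$ are as small as needed. The constants $K,\kappa,\lambda$ do not depend on $\delta$. Note that $gsn$ is a constant.

By Chernoff's bound on cubes of side about $w/\log N$, whp the units of every pattern have density $(1+o(1))aN$ on the scale $w$. Hence $|\ell-1|\le\delta$, and $u_i^z$ is within $\delta$ of $\eta_i^\mu\psi((r_i-z)/w)$. Let the \emph{core} $G$ consist of the units of pattern $\mu$ in $B(z,(1+\tau)w)$. Since $\int\psi$ is $2/(d+2)$ times the volume of the unit ball,
\begin{equation}
gsq|G|=\tfrac12a\Delta(d+2)(1+\tau)^d+o(1).
\label{core}
\end{equation}
We fix $\tau>0$ so that this limit is below 1. Off the core, $-\phi_i^z\ge\kappa\rho_i^2$, because $\Delta>1$. So for a state $v$ with $D=D_z(v)$,
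\begin{equation}
\sum_{i\notin G}\rho_i^2v_i\le KD^2n,\qquad [v-u^z]\le K(D+D^2),\qquad\text{where}\quad [x]=\frac{|x|}{\sqrt n}+\frac1n\sum_i\rho_i^2|x_i| .
\label{off}
\end{equation}
Let $P_{ij}=\wp(r_i-r_j)$, and let $\circ$ denote the entrywise product. Since $P$ is positive semidefinite with diagonal $q$, Schur's inequality gives $|(P\circ M)_{ST}|\le q|M_{ST}|$ for every block of every matrix $M$. The interference from the other patterns is described by the positive semidefinite matrix $\Gamma$ and its seminorm,
\[
\Gamma=gs\,P\circ\sum_{\nu\ne\mu}\xi^\nu\xi^{\nu\top},\qquad |x|_\Gamma^2=x^\top\Gamma x/n .
\]

\begin{lemma}\label{mat}
There is $\lambda<1$ such that whp, for all $\mu$ and $z$,
\begin{equation}
gJ=gP\,{\rm diag}(1+\bar R_j)+gs\,P\circ\xi^\mu\xi^{\mu\top}+\Gamma+E,
\label{split}
\end{equation}
where $|\bar R_j|\le\delta$ and, for all vectors $x,y$ and all states $v$,
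\[
|y^\top Ex|\le\delta n[x][y],\qquad |x|_\Gamma\le K[x],\qquad |u^z|_\Gamma\le\delta,\qquad |v-u^z|_\Gamma\le\lambda D_z(v)+KD_z(v)^2 .
\]
\end{lemma}

\begin{proof}
Condition on the positions. There are polynomially many cores, and $\rho$ and $u^z$ change negligibly when $z$ is rounded to a grid of mesh $N^{-3}$. So it suffices to obtain failure probabilities exponentially small in $n$ for fixed $\mu$ and $z$.

Call $\sum_{i\in S}\rho_i^2$ the cost of a set $S$, and call $S$ \emph{cheap} if its cost is at most $2n$. For $0<\beta\le2$ and $\Lambda>0$, the number of cheap sets of size at most $\beta n$ is at most
\[
e^{\Lambda\beta n+2n/\Lambda}\prod_i\big(1+e^{-\Lambda-\rho_i^2/\Lambda}\big)\le\exp\big\{n(\Lambda\beta+2/\Lambda+K\Lambda^2e^{-\Lambda})\big\},
\]
by $e^{-y}\le2/y^2$ and (\ref{tail}). Thus there are at most $e^{Kn}$ cheap sets. With $\Lambda=\beta^{-1/2}$, the coefficient of $n$ tends to zero with $\beta$. By (F2), for any fixed $\beta$ with $p\le\beta n$,
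\begin{equation}
|\Xi_S|\le\alpha(\beta)\sqrt n\quad\text{for all cheap $S$ with }|S|\le\beta n,
\label{sub}
\end{equation}
where $\Xi_S$ consists of the rows in $S$, and $\alpha(\beta)\to0$ as $\beta\to0$.

To pass from cheap sets to all vectors we adapt a device from compressed sensing \cite{Can06}. Order the entries of $x$ by decreasing modulus, and cut them into blocks $x^{(l)}$ of cost between $\beta n/2$ and $\beta n$; the last may cost less. This is possible because $\rho_i^2\le Kw^{-2}\le K\sqrt n$. Each entry after the first block is bounded by the cost-weighted mean modulus of the preceding block. Hence
\begin{equation}
\sum_l|x^{(l)}|\le|x|+\frac2{\sqrt{\beta n}}\sum_i\rho_i^2|x_i| .
\label{blocks}
\end{equation}

If $x$ is supported on $S$, then $x^\top\Gamma x\le gsq|\Xi'_S|^2|x|^2$, where $\Xi'$ is $\Xi$ without column $\mu$. With (\ref{sub}) and (\ref{blocks}) for $\beta=2$, this gives $|x|_\Gamma\le K[x]$. Now let $x=v-u^z$ and $D=D_z(v)$. The core is independent of $\Xi'$, so (F2) and (\ref{core}) give $|x_G|_\Gamma\le\lambda_1D$ for a constant $\lambda_1<1$. By (\ref{off}), (\ref{sub}) and (\ref{blocks}), the rest of $x$ has seminorm at most $K\alpha(\beta)(D+\beta^{-1/2}D^2)$. Fixing $\beta$ with $\lambda=\lambda_1+K\alpha(\beta)<1$ proves the last inequality of the lemma.

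For $u=u^z$ we have $u^\top\Gamma u=gs\sum_{\nu\ne\mu}V_\nu$, where $V_\nu=|\sum_ju_j\xi_j^\nu\Phi(r_j)|^2$. Given $u$, the $V_\nu$ are independent. Expanding $\wp$ in Fourier modes writes each as a weighted average of squares of sub-Gaussian sums. Since $|u|^2\le Kn$, Jensen's inequality gives $\E e^{V_\nu/Kn}\le2$. Therefore
\begin{equation}
\Pr\{|u|_\Gamma>\delta/2\}\le2^pe^{-\kappa\delta^2n}.
\label{cue}
\end{equation}

It remains to treat clipping and dilution. For $i\ne j$,
\[
W_{ij}=1+s\,\xi_i\cdot\xi_j+R(s\,\xi_i\cdot\xi_j),\qquad R(y)=(-1-y)_+-(y-1)_+ .
\]
Let $\bar R_j$ be the mean of the last term over $\xi_i$. Then $|\bar R_j|\le s|\xi_j|\le Ks\sqrt p\le\delta$. Put $\tilde R_{ij}=R(s\,\xi_i\cdot\xi_j)-\bar R_j$ and $\tilde R_{ii}=0$. Equation (\ref{split}) holds with
\[
E/g=(c-P)\circ W-q\,{\rm diag}(1+\bar R_i+s|\xi_i|^2)+P\circ\tilde R .
\]
By (\ref{blocks}) it suffices to show that $|E_{ST}|\le\delta/4$ for all cheap $S,T$. By (F1) and a union bound, the first term contributes at most $Kg\sqrt n\le K/(s\sqrt n)$. The second contributes at most $K(1+sp)/(sn)$. Both are small.

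For the third term, first let $S$ and $T$ be disjoint. Condition on a value of $\Xi_T$ for which (\ref{sub}) holds on the subsets of $T$, both for $\beta=2$ and for a new small $\beta$. For a unit vector $x$, consider $f(\xi)=\sum_{j\in T}x_jR(s\,\xi\cdot\xi_j)$ on the cube spanned by the possible values of $\xi_i$. At every point of this cube, the number of $j\in T$ with $|s\,\xi\cdot\xi_j|\ge1$ is at most
\[
s^2|\Xi_T|^2|\xi|^2\le Ks^2pn\le\beta n .
\]
Only these $j$ contribute to the gradient. Grouping the positive parts that make up $f$ by the signs of their coefficients therefore writes $f$ as a difference of two convex functions, each with Lipschitz constant at most $s\alpha(\beta)\sqrt n$. By (F3), for a unit vector $y$ the sum
\[
y^\top\tilde R_{ST}x=\sum_{i\in S}y_i\big(f(\xi_i)-\E f\big)
\]
is sub-Gaussian with constant $Ks\alpha(\beta)\sqrt n$. A union bound over $1/4$-nets for $x$ and $y$, and over the $e^{Kn}$ pairs of sets, gives $|\tilde R_{ST}|\le K\alpha(\beta)sn$ for all disjoint cheap $S,T$.

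For general cheap $S,T$, the block $\tilde R_{ST}$ is four times the average of its sub-blocks $(S\cap V)\times(T\setminus V)$ over all sets $V$ of units. So the same bound holds, and the third term contributes at most $K\alpha(\beta)$. We choose $\beta$ small in terms of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hebb}]
The mean of column $j$ of $W$ is at least $1-1/N-sN^{-1/2}|\Xi||\xi_j|$. By (F2) this is at least $1-1/N-Ks\sqrt p\ge1/2$, so the rule is admissible.

We analyze one step from a state with $\sum_jv_j=X$ and $[v]\le K$ relative to $z$. Let $\Omega n$ be its total activity outside pattern $\mu$. Put $\tilde v_j=(1+\bar R_j)v_j$, and let $z'$ be the barycenter of $\tilde v$ in coordinates centered at $z$. Then $|z'-z|\le Kw$, so the weights $\rho_i$ for $z$ and $z'$ are comparable. We use those for $z'$.

Expand $\wp(r-r_j)$ about $r_j=z'$. The linear terms cancel in $\sum_j\tilde v_j\wp(r-r_j)$, and the $j$th remainder is Lipschitz in $r$ with constant $Kw^2\rho_j^2$. Since $\sum_j\tilde v_j=(1+O(\delta))X$ and $w\le\delta$,
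\[
g(P\tilde v)_i=\text{const}-\frac{q-\wp(r_i-z')}{qbw^2}+O(\delta\rho_i^2).
\]
Next, $|P_{ij}-q|\le Kw^2(\rho_i^2+\rho_j^2)$ and $gsq=a\Delta/X$ give
\[
gs\,\xi_i^\mu\sum_jP_{ij}\xi_j^\mu v_j=\Delta(\eta_i^\mu-a)+O\big((\delta+\Omega)\rho_i^2\big).
\]
By Lemma \ref{mat}, therefore, $v_i'=\min\{2,(\phi_i^{z'}+e_i-\vartheta)_+\}$ for a number $\vartheta$ and a vector $e$ such that, for all $y$,
\begin{equation}
|y\cdot e|/n\le K(\delta+\Omega)[y]+|y|_\Gamma|v|_\Gamma\le K\zeta[y],\qquad \zeta=\delta+\Omega+|v|_\Gamma .
\label{err}
\end{equation}

Take $y=v'-u^{z'}$. Since $u_i^{z'}<2$, checking the three linear pieces of the input-output function gives
\[
y_i^2+(\phi_i^{z'})_-v_i'\le y_i(e_i-\vartheta).
\]
Sum over $i$ and use $\sum_iy_i=0$. With $D'=D_{z'}(v')$, Eqs.~(\ref{off}) and (\ref{err}) and Lemma \ref{mat} yield
\[
D'^2\le K(\delta+\Omega)(D'+D'^2)+(\lambda D'+KD'^2)|v|_\Gamma .
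\]
When $\zeta$ is small, this implies
\begin{equation}
D'\le(1+K\zeta)\big(\lambda|v|_\Gamma+K(\delta+\Omega)\big).
\label{step}
\end{equation}

We next control the tail of $v'$ for small $\zeta$. At least $\kappa n$ units have $u_i^{z'}\ge1/2$ and $|v_i'-u_i^{z'}|<1/2$. On these units $v_i'-u_i^{z'}=e_i-\vartheta$, so using their indicator in (\ref{err}) gives $|\vartheta|\le K\zeta$. Let $S$ be the set of active units off the core of $z'$. Each of them has $e_i\ge\vartheta-\phi_i^{z'}\ge\kappa\rho_i^2$. Put $Q=n^{-1}\sum_S\rho_i^4$, and use $y_i=\rho_i^2\mathbf 1\{i\in S\}$ in (\ref{err}). This gives $\kappa Q\le K\zeta(\sqrt Q+Q)$, so $Q\le K\zeta^2$. As $v_i'\le2$,
\begin{equation}
\|v'-u^{z'}\|^2\le KD'^2+4Q\le K\zeta^2 .
\label{faith}
\end{equation}
Thus $v'$ is $K\zeta$-faithful at $(z',w)$.

If $D=D_z(v)\le D_0$, then $[v]\le K$, $\Omega\le KD^2$ and $|v|_\Gamma\le\delta+\lambda D+KD^2$. Since $\lambda^2<\lambda$, for small $D_0$ Eq.~(\ref{step}) gives $D'\le\lambda D+K\delta\le D_0$. Iteration brings $D$ below $K\delta$ for good, and (\ref{faith}) proves (a).

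For $v=u^z$ we have $\zeta\le2\delta$, and $|z'-z|\le K\delta w$ by the symmetry of $\psi$. Since $\psi$ is Lipschitz, (\ref{faith}) proves (b).

For a cue as in (c), $\Omega=0$ and the proof of (\ref{cue}) applies, with constants depending on $K_0$. So $\zeta\le2\delta$ and $D'\le K\delta$, and the iteration above proves (c).
\end{proof}

We can now read off the storage capacity. Let $p_\eps(z)$ be the number of patterns that have a persistent $\eps$-faithful state centered at $z$, of any width with $Nw^d\ge\log^2N$.

\begin{corollary}\label{cap}
For small enough $\eps$, every admissible rule, every profile and every fixed $z$, whp
\[
p_\eps(z)\le KC^{4/(d+4)} .
\]
If $a<2/(d+2)$, then for every $\eps>0$ there is $\kappa_\eps>0$ such that the network (\ref{net}), with suitable $w$ and $p=\lfloor\kappa_\eps C^{4/(d+4)}\rfloor$, whp has $p_\eps(z)=p$ at every $z$.
\end{corollary}

\begin{proof}
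By Lemma \ref{basic}(i), an $\eps$-faithful state is an $(m,K\eps)$-bump with $m$ independent of $\eps$. Take $A$ from Theorem \ref{wide}. Theorem \ref{narrow} excludes the widths below $Aw_*$, and the other widths account for at most $Kw_*^{-4}$ patterns. For the converse, take the smallest $w$ allowed in Theorem \ref{hebb}.
\end{proof}

Saturation lowers the capacity further, because a narrow bump needs high rates to sustain a given mean activity.

\begin{corollary}\label{sat}
Let $m,\eps$ be as in Theorem \ref{wide}. Consider states with mean activity $a$ and rates at most $v_{\max}$, where $v_{\max}\le\kappa C^{d/(d+4)}$. For every admissible rule and fixed $z$, whp at most $Kv_{\max}^{4/d}$ patterns have such a state as a persistent $(m,\eps)$-bump centered at $z$. This order is attained if $a<2/(d+2)$, $m$ is small, and $v_{\max}$ exceeds a suitable constant.
\end{corollary}

\begin{proof}
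By (\ref{tail}), half of the activity of a bump lies on at most $Kn$ units. Hence $aN\le Kv_{\max}n$, that is, $w\ge\kappa v_{\max}^{-1/d}$, and Theorem \ref{wide} applies. Conversely, rescaling the rates in (\ref{net}) to mean activity $a$ gives $v_{\max}=2/(w^d\int\psi)$, and Theorem \ref{hebb} applies.
\end{proof}

For fixed $v_{\max}$, neither the center nor the shape matters. Take a steady state with mean activity $a$ which is silent on some ball of fixed radius, and whose overlap $N^{-1}\sum_i(\eta_i^\mu/a-1)v_i$ is bounded away from zero. The latter is the retrieval criterion of \cite{Rou05}. Such a state is a bump with $w=1$ and any center. By Theorem \ref{wide}, whp only a bounded number of patterns have such a state anywhere in the network, however large $C$ is.

These results mark a limit to the conclusion that localization is cheap. They do not contradict \cite{Rou04,Rou05}, where the weights have zero mean. Once the mean excitation is kept and opposed only globally, the loss relative to linear capacity is at least of order $C^{d/(d+4)}$. No admissible learning rule improves on clipped Hebbian learning by more than a constant factor, when $a<2/(d+2)$. The role of saturation also changes: the maximum rate must grow like $p^{d/4}$, whereas in \cite{Rou05} it needs only to be sufficiently above the rate in the stored patterns. This may contribute to the conflict between bumps and retrieval seen in \cite{Ana05}, although our asymptotic theorems do not cover those small spiking networks.

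The scope of the bounds should be kept in mind. Corollary \ref{cap} counts the patterns retrievable at a given place, and it does not bound the number retrievable at specially chosen places that differ from pattern to pattern. Theorem \ref{hebb} keeps the identity of the memory for all time, but not its position. The exponent uses the quadratic peak of the Gaussian, and we have not treated other connectivity profiles or optimized the constants.

Within this class of rate models, a patch that retrieves of order $C$ patterns at each place must break one of our assumptions. It could use inhibition that is itself local, or efficacies that adapt to distance and to the actual wiring. Adjusting gain, saturation or global inhibition is not enough.

\end{document}
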